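\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\allowdisplaybreaks

\begin{document}
\begin{center}
{\LARGE\bf A Short Proof of the Cumulant Expansions for}\\[1ex]
{\LARGE\bf Functionals of Weighted Empirical Distributions}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~This paper gives a short proof of the cumulant expansion of
Withers and Nadarajah for a smooth functional of the weighted empirical
distribution of independent, non-identically distributed observations.
We treat $1/n$ as a variable and differentiate the cumulant generating function
with respect to it. The result is a recurrence for the cumulant coefficients.
Counting degrees in it shows that the $r$th cumulant has magnitude $n^{1-r}$
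for every $r$, and its first three steps give all the coefficients of the third
order Edgeworth-Cornish-Fisher expansions. No moment of the estimate is computed,
and no partitions or graphs are enumerated. We also correct two terms in the
printed formula for the fourth cumulant.

\section{Introduction and Summary}

Withers and Nadarajah (2010), cited below as WN, expanded the cumulants of a smooth
functional $\widehat\theta=T(\widehat F)$ of a weighted empirical distribution as
\begin{equation}
\kappa_r(\widehat\theta)\approx\sum_{j=r-1}^\infty a_{rj}n^{-j},\qquad r\geq1,
\label{main}
\end{equation}
and found $a_{21}$, $a_{11}$, $a_{32}$, $a_{22}$, $a_{43}$ and $a_{12}$.
Their observations are independent but need not share a distribution.
The unweighted iid case is due to Withers (1983).
This paper derives all of these results from one differential equation.

There are two difficulties: to show that the sum starts as late as $j=r-1$, and to
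find the numerical multipliers in each $a_{rj}$. WN expand the first four moments of
$\widehat\theta$, sort sums over as many as six observations by which indices
coincide, and convert to cumulants, at which point many terms cancel.
The shortest earlier route that we know uses cumulants throughout. It needs the
formula of Leonov and Shiryaev (1959) for cumulants of products, a bound on the
number of blocks in a connected partition, and, for each coefficient, a list of
connected partitions with their multiplicities. For calculations of this type see
James and Mayne (1962) and McCullagh (1984); the closing Note of WN likewise
recommends starting from the cumulants of $\widehat F$.
Bhattacharya and Puri (1983) proved the bound $O(n^{1-r})$ for von Mises
statistics. More recent cumulant bounds for functions of independent variables, based
on difference operators, are in Duerinckx (2021) and Isaev (2025).

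Our proof needs only Taylor's formula for polynomials, the definition of cumulants
and the product rule. Its two ideas are old. Writing a convolution as the exponential
of a differential operator is the classical route to Edgeworth series: see Cornish and
Fisher (1937). Taking the logarithm of a solution of the heat equation is the
transformation of Hopf (1950) and Cole (1951). Polchinski (1984) and Brydges and
Kennedy (1987) used the resulting equation in place of graphical arguments for
Gaussian integrals, and Friz, Gatheral and Radoi\v{c}i\'c (2022) give and survey
related cumulant recursions for continuous martingales.
Kubo, Matsuo and Kitahara (1973) used a similar substitution for Markov jump processes
in large systems. The contribution here is to take $1/n$ itself as the time variable.
This gives a closed recurrence for the $a_{rj}$, whatever the weights and
distributions. We have not seen (\ref{main}) proved this way.

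Section 2 states the theorem, and Section 3 applies it to functions of the mean and to
the variance. Appendix A deduces the expansions for the distribution and quantiles.
Appendix B contains the proof, which uses none of the results cited above.

Take independent $X_1,\ldots,X_n$ in $R^s$ with distributions $F_1,\ldots,F_n$, and
real weights $w_1,\ldots,w_n$ with sum $n$. All of these may depend on $n$.
Writing $\delta_x$ for the unit mass at $x$, set
\[
\widehat F=n^{-1}\sum_{i=1}^n w_i\delta_{X_i},\quad
F=n^{-1}\sum_{i=1}^n w_iF_i,\quad
Z=\widehat F-F,\quad
W_r=n^{-1}\sum_{i=1}^n w_i^r.
\]
Let $T$ be a real functional of signed measures of total mass 1, with
von Mises (1947) derivatives $T_{x_1\ldots x_m}$ of all orders at $F$.
These are symmetric measurable functions. The von Mises series for $\widehat\theta$ has
partial sums $\widehat\theta_M=t(Z)$, where
\begin{equation}
t(G)=T(F)+\sum_{m=1}^M\frac1{m!}\int T_{x_1\ldots x_m}\,dG(x_1)\cdots dG(x_m).
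\label{t}
\end{equation}
The method is easiest to see for a normal mean.

\begin{example}
Let $t$ be a polynomial on $R$, let $Z\sim N(0,\epsilon)$, and let
$K(z)=\log E\,e^{\lambda t(z+Z)}$, read as a formal series in $\lambda$.
Since $e^K$ solves the heat equation,
\[
\partial K/\partial\epsilon=(K''+K'^{\,2})/2,\qquad K|_{\epsilon=0}=\lambda t.
\]
By induction, the coefficient of $\epsilon^j$ in $K$ has degree at most $j+1$ in
$\lambda$. So the coefficient of $\lambda^r$ is divisible by $\epsilon^{r-1}$.
With $\epsilon=1/n$ this is (\ref{main}).
\end{example}

In general the equation has one term for each cumulant of $Z$, and the same induction
applies.

\section{Cumulant Expansions for Estimates}

Following WN, a {\it bracket} is the integral of a product of derivatives of $T$, the
variable labelled $q$ being integrated against the distribution named by the $q$th
subscript. For instance,
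\[
[1,2^2,12]_{ij}=\iint T_xT_y^2T_{xy}\,dF_i(x)dF_j(y),\qquad
[122]_{ij}=\iint T_{xyy}\,dF_i(x)dF_j(y),
\]
and $[12^2]_{ij}$ has integrand $T_{xy}^2$. We make their boundedness assumption:
\begin{itemize}
\item[(C)] Each $W_r$ is bounded in $n$. Each bracket converges absolutely, and is
bounded uniformly in $n$ and its subscripts.
\end{itemize}

For $k\geq2$ define the signed measure $\mu_{ik}=E\,(\delta_{X_i}-F_i)^{\otimes k}$ on
$(R^s)^k$. Let $\kappa_{ik}$ be given by the usual polynomial for a $k$th cumulant in
terms of central moments, with products read as product measures in any fixed order.
Thus $\kappa_{i2}=\mu_{i2}$, $\kappa_{i3}=\mu_{i3}$ and
$\kappa_{i4}=\mu_{i4}-3\mu_{i2}\otimes\mu_{i2}$. Set
\[
C_k=n^{-1}\sum_{i=1}^n w_i^k\kappa_{ik},\qquad
g_{x_1\ldots x_k}C^{x_1\ldots x_k}=\int g_{x_1\ldots x_k}\,dC_k(x_1,\ldots,x_k).
\]
That is, an index appearing both below and above is integrated out. The measures $C_2$
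and $C_3$ are symmetric. A {\it brace} is a product of derivatives integrated against a
product of the $C_k$. We name the following ones as in WN:
\begin{align*}
\{1^2\}&=T_xT_yC^{xy},& \{1,2,12\}&=T_{x'}T_{y'}T_{xy}C^{xx'}C^{yy'},\\
\{11\}&=T_{xy}C^{xy},& \{12^2\}&=T_{xy}T_{x'y'}C^{xx'}C^{yy'},\\
\{1^3\}&=T_xT_yT_zC^{xyz},& \{1,122\}&=T_{x'}T_{xyy'}C^{xx'}C^{yy'},\\
\{1,11\}&=T_xT_{yz}C^{xyz},& \{1122\}&=T_{xx'yy'}C^{xx'}C^{yy'},\\
\{111\}&=T_{xyz}C^{xyz},& \{1,2^2,12\}&=T_{x'}T_{xy}T_zT_{z'}C^{xx'}C^{yzz'},
\end{align*}
and
\begin{align*}
\{1^4\}-3\{1^2,1^2\}&=T_xT_yT_{x'}T_{y'}C^{xyx'y'},\\
\{1,2,13,23\}&=T_{x'}T_{y'}T_{xz}T_{yz'}C^{xx'}C^{yy'}C^{zz'},\\
\{1,2,3,123\}&=T_{x'}T_{y'}T_{z'}T_{xyz}C^{xx'}C^{yy'}C^{zz'}.
\end{align*}

\begin{theorem}
\label{thm}
Assume (C), and set $a_{10}=T(F)$. For $r\geq1$ and $j\geq\max(1,r-1)$ there is a
universal linear combination of braces $a_{rj}$, bounded in $n$, such that the
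following hold.

\noindent
(a) For fixed $r\geq1$, $J\geq r-1$ and $M\geq2J$,
\begin{equation}
\kappa_r(\widehat\theta_M)=\sum_{j=r-1}^Ja_{rj}n^{-j}+O(n^{-J-1}).
\label{exp}
\end{equation}
(b) If $(E|\widehat\theta-\widehat\theta_M|^r)^{1/r}=O(n^{-J-1})$ for one such $M$, then
(\ref{exp}) holds for $\kappa_r(\widehat\theta)$.

\noindent
(c) The leading coefficients are
\begin{align*}
a_{21}&=\{1^2\},\qquad a_{11}=\{11\}/2,\qquad a_{32}=\{1^3\}+3\{1,2,12\},\\
a_{22}&=\{1,11\}+\{12^2\}/2+\{1,122\},\qquad a_{12}=\{111\}/6+\{1122\}/8,\\
a_{43}&=\{1^4\}-3\{1^2,1^2\}+12\{1,2^2,12\}+12\{1,2,13,23\}+4\{1,2,3,123\}.
\end{align*}
\end{theorem}

\begin{note}
WN take expectations in the von Mises series term by term, so (a) is their expansion
(\ref{main}). Passing to the exact cumulants of $\widehat\theta$ needs a condition on
the remainder, such as that in (b). For example, the reciprocal of the mean of a
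$N(1,1)$ sample satisfies (C) but has no expectation.
For polynomial $T$ the remainder is zero for large $M$.
\end{note}

To express braces by brackets, let $X,X',X''$ be independent with distribution $F_i$.
Multiplying out the definition of $\mu_{ik}$ gives
\[
\int g\,d\mu_{i2}=E(g_{XX}-g_{XX'}),\quad
\int g\,d\mu_{i3}=E(g_{XXX}-g_{XXX'}-g_{XX'X}-g_{X'XX}+2g_{XX'X''}).
\]
Let $\langle\cdot\rangle$ denote the average over $1,\ldots,n$ in each subscript present.
Substitution gives
\begin{align*}
\{1^r\}&=\langle w_i^r\,E(T_{X_i}-[1]_i)^r\rangle,\qquad
\{1^2,1^2\}=\langle w_i^4([1^2]_i-[1]_i^2)^2\rangle,\\
\{11\}&=\langle w_i^2([11]_i-[12]_{ii})\rangle,\\
\{111\}&=\langle w_i^3([111]_i-3[122]_{ii}+2[123]_{iii})\rangle,\\
\{1,11\}&=\langle w_i^3([1,11]_i-[1]_i[11]_i-2[1,12]_{ii}+2[1]_i[12]_{ii})\rangle,\\
\{1,2,12\}&=\langle w_i^2w_j^2([1,2,12]_{ij}-2[1]_j[1,12]_{ij}
  +[1]_i[1]_j[12]_{ij})\rangle,\\
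\{12^2\}&=\langle w_i^2w_j^2([12^2]_{ij}-2[12,13]_{ijj}+[12]_{ij}^2)\rangle,\\
\{1,122\}&=\langle w_i^2w_j^2([1,122]_{ij}-[1,123]_{ijj}-[1]_i[122]_{ij}
  +[1]_i[123]_{ijj})\rangle,\\
\{1122\}&=\langle w_i^2w_j^2([1122]_{ij}-2[1233]_{iij}+[1234]_{iijj})\rangle,\\
\{1,2,3,123\}&=\langle w_i^2w_j^2w_k^2([1,2,3,123]_{ijk}-3[1]_k[1,2,123]_{ijk}\\
 &\qquad+3[1]_j[1]_k[1,123]_{ijk}-[1]_i[1]_j[1]_k[123]_{ijk})\rangle,\\
\{1,2^2,12\}&=\langle w_i^2w_j^3([1,2^2,12]_{ij}-2[1]_j[1,2,12]_{ij}\\
 &\qquad+(2[1]_j^2-[1^2]_j)[1,12]_{ij}-[1]_i\tau_{ij})\rangle,\\
\{1,2,13,23\}&=\langle w_i^2w_j^2w_k^2([1,2,13,23]_{ijk}-2[1]_k[1,12,23]_{ijk}\\
 &\qquad+[1]_i[1]_k[12,23]_{ijk}-[1,12]_{ij}[1,12]_{kj}\\
 &\qquad+2[1]_k[12]_{jk}[1,12]_{ij}-[1]_i[1]_k[12]_{ij}[12]_{jk})\rangle,
\end{align*}
where $\tau_{ij}=[1^2,12]_{ji}-2[1]_j[1,12]_{ji}+(2[1]_j^2-[1^2]_j)[12]_{ij}$.

For iid observations, with the usual normalization
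$\int T_{x_1\ldots x_m}dF(x_1)=0$, a bracket vanishes if some variable occurs in it only
once. Only the first term of each line then survives. For example,
$a_{32}=W_3[1^3]_1+3W_2^2[1,2,12]_{11}$.

\begin{note}
Our braces equal the integrals in Appendix B of WN. The list above agrees with their
Section 2, apart from evident misprints in $\{1^r\}$, except in its last two entries.
There WN omit the factor 2 from $[1]_j[1,2,12]_{ij}$, $[1]_j[1,12]_{ji}$ and
$[1]_k[1,12,23]_{ijk}$, and omit the term $[1]_i[1]_k[12,23]_{ijk}$.
The iid case is unaffected. Example 3.1 gives an independent check that their printed
$a_{43}$ needs correcting.
\end{note}

\section{Two Examples}

In both examples $s=1$ and $\mu=\int x\,dF(x)$, and the moments of $X_i$ of each order
are uniformly bounded, as is each $W_r$.

\begin{example}
{\bf A function of the mean.}
Let $T(F)=\psi(\mu)$ with $\psi$ smooth, and set $\psi_m=\psi^{(m)}(\mu)$ and
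$c_k=\langle w_i^k\kappa_k(X_i)\rangle$.
Then $T_{x_1\ldots x_m}=\psi_m\prod_q(x_q-\mu)$, so each $C_k$ in a brace contributes a
factor $c_k$. Hence
\begin{align*}
a_{21}&=\psi_1^2c_2,\qquad a_{11}=\psi_2c_2/2,\qquad
a_{32}=\psi_1^3c_3+3\psi_1^2\psi_2c_2^2,\\
a_{22}&=\psi_1\psi_2c_3+(\psi_2^2/2+\psi_1\psi_3)c_2^2,\qquad
a_{12}=\psi_3c_3/6+\psi_4c_2^2/8,\\
a_{43}&=\psi_1^4c_4+12\psi_1^3\psi_2c_2c_3
 +(12\psi_1^2\psi_2^2+4\psi_1^3\psi_3)c_2^3.
\end{align*}
Every $L^p$ norm of $\int x\,dZ(x)$ is $O(n^{-1/2})$. So by Taylor's theorem, part (b)
applies with $M=2J+1$ if each derivative of $\psi$ grows at most polynomially.

Now take $\psi(\mu)=\mu^2/2$, $w_i=1$, $n$ even and $X_i\sim N(\mu+(-1)^id,1)$.
Then $2n\widehat\theta$ is noncentral $\chi^2_1$ with noncentrality $n\mu^2$, so
$\kappa_4(\widehat\theta)=12\mu^2n^{-3}+3n^{-4}$ exactly. This agrees with
$a_{43}=12\mu^2$. The two entries as printed in WN would give
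$12\mu^2(1+d^2+d^4)$.
\end{example}

\begin{example}
{\bf The variance.}
Let $T(F)=\int(x-\mu)^2dF(x)$. The only nonzero derivatives are $T_x=(x-\mu)^2-T(F)$ and
$T_{xy}=-2(x-\mu)(y-\mu)$. Let $c_{pq}$ be the average over $i$ of $w_i^{p+q}$ times the
joint cumulant of $p$ copies of $X_i-\mu$ and $q$ copies of $(X_i-\mu)^2$. Then
\begin{align*}
a_{21}&=c_{02},\qquad a_{11}=-c_{20},\qquad a_{32}=c_{03}-6c_{11}^2,\qquad a_{12}=0,\\
a_{22}&=2c_{20}^2-2c_{21},\qquad a_{43}=c_{04}-24c_{11}c_{12}+48c_{11}^2c_{20}.
\end{align*}
\end{example}

\appendix
\section*{Appendix A: Expansions for the Distribution and Quantiles}
\setcounter{section}{1}
\setcounter{equation}{0}

The passage from (\ref{main}) to these expansions is the classical one of Cornish and
Fisher (1937). Suppose that $a_{21}$ is bounded away from 0, and set
$Y_n=(n/a_{21})^{1/2}\{\widehat\theta-T(F)\}$ and $A_{rj}=a_{rj}a_{21}^{-r/2}$.
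By (\ref{main}), as formal series,
\[
\log E\,e^{\lambda Y_n}\approx\lambda^2/2+\sum_{m\geq1}n^{-m/2}S_m(\lambda),\qquad
S_m(\lambda)=\sum_{2j-r=m}A_{rj}\lambda^r/r!.
\]
Each $S_m$ is a polynomial, because $j\geq r-1$ forces $r\leq m+2$. Define polynomials
$Q_m$ by $\exp(\sum n^{-m/2}S_m)=1+\sum n^{-m/2}Q_m$, so that $Q_1=S_1$ and
$Q_2=S_2+S_1^2/2$.

Let $\Phi$ and $\phi$ be the standard normal distribution and density, and $He_k$ the
Hermite polynomials. Then $\int e^{\lambda x}He_k(x)\phi(x)dx=\lambda^ke^{\lambda^2/2}$
and $He_k\phi=-(He_{k-1}\phi)'$. So termwise inversion gives
\[
P_n(x)=P(Y_n\leq x)\approx\Phi(x)-\phi(x)\sum_{m\geq1}n^{-m/2}h_m(x),
\]
where $h_m$ is $Q_m$ with $\lambda^k$ replaced by $He_{k-1}$. In particular,
\begin{align*}
h_1&=A_{11}+A_{32}He_2/6,\\
h_2&=(A_{11}^2+A_{22})He_1/2+(4A_{11}A_{32}+A_{43})He_3/24+A_{32}^2He_5/72.
\end{align*}
Taylor expansion about $x$ now determines successively the polynomials in
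\[
\Phi^{-1}(P_n(x))\approx x-\sum_{m\geq1}n^{-m/2}f_m(x),\qquad
P_n^{-1}(\Phi(x))\approx x+\sum_{m\geq1}n^{-m/2}g_m(x).
\]
The first are $f_1=g_1=h_1$, $f_2=h_2-xh_1^2/2$ and $g_2=f_2+h_1h_1'$.
So Theorem \ref{thm}(c) supplies every term before the one in $n^{-3/2}$.

For vector $T$, apply the theorem to $\lambda'T$. Then $a_{rj}$ is a form of degree $r$
in $\lambda$, with $a_{21}=\lambda'V\lambda$, say. Taking
$S_m=\sum_{2j-r=m}a_{rj}/r!$, the series for the distribution of
$n^{1/2}\{\widehat\theta-T(F)\}$ is
$\{1+\sum n^{-m/2}Q_m(-\partial/\partial x)\}\Phi_V(x)$, where $\Phi_V$ is the $N(0,V)$
distribution and $V$ is assumed nonsingular.

As in WN, the expansions of this appendix are formal. Error bounds for $P_n$ need a
further condition, such as Cram\'er's, even for a mean: see Bhattacharya and Ghosh (1978).

\section*{Appendix B: Proof of Theorem \ref{thm}}
\setcounter{section}{2}
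\setcounter{equation}{0}

Fix $n$ and $M$. Until Step 5, suppose that the derivatives in (\ref{t}) are bounded.

By a {\it polynomial} we mean a finite sum $f(G)=\sum_m\int u_m\,dG^{\otimes m}$, where
$G$ is a finite signed measure on $R^s$ and the $u_m$ are bounded and measurable. Write
\[
f_x(G)=D_xf(G)=\frac{d}{dh}f(G+h\delta_x)\Big|_{h=0}.
\]
(On a finite sample space these are ordinary polynomials and partial derivatives.)
The $D_x$ commute and obey the product rule, and $t_{x_1\ldots x_m}(0)=T_{x_1\ldots x_m}$
for $m\leq M$. For a finite signed measure $\nu$ on $(R^s)^k$ put
$D(\nu)f=\int f_{x_1\ldots x_k}d\nu$. By Fubini's theorem these operators commute, and
$D(\nu\otimes\nu')=D(\nu)D(\nu')$. Since $D(\nu)$ lowers degrees by at least $k$, each
operator series below terminates on any polynomial.

\medskip\noindent
{\bf Step 1: expectation as an operator.}
Taylor's formula reads $f(G+H)=\sum_kD(H^{\otimes k})f(G)/k!$. So shifting $G$ by
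$H=w_i(\delta_{X_i}-F_i)/n$ and averaging over $X_i$ applies to $f$ the operator
\[
1+\sum_{k\geq2}\frac{(w_i/n)^k}{k!}D(\mu_{ik})
=\exp\sum_{k\geq2}\frac{(w_i/n)^k}{k!}D(\kappa_{ik}).
\]
The equality is the power series identity that defines cumulants from moments.
These $n$ shifts are independent and add to $Z$. Multiplying their operators gives
\begin{equation}
E\,f(G+Z)=e^{L(1/n)}f(G),\qquad
L(\epsilon)=\sum_{k\geq2}\frac{\epsilon^{k-1}}{k!}D(C_k).
\label{op}
\end{equation}

\medskip\noindent
{\bf Step 2: the differential equation.}
Keep $t$ and the $C_k$ fixed, and let $\epsilon$ be an indeterminate. Define polynomials
$b_{rj}(G)$ by the formal series in $\lambda$
\[
K=\log\big(e^{L(\epsilon)}e^{\lambda t}\big)
=\sum_{r\geq1}\sum_{j\geq0}b_{rj}\,\epsilon^j\lambda^r/r!.
\]
Each power of $\epsilon$ in $L$ uses up at least one degree in $G$. So the coefficient of
$\lambda^r$ in $e^K$, and hence in $K$, has degree at most $rM$ in $\epsilon$.
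At $\epsilon=1/n$ and $G=0$, (\ref{op}) shows that $K$ is the cumulant generating function
of $t(Z)$. That is,
\begin{equation}
\kappa_r(\widehat\theta_M)=\sum_{j=0}^{rM}b_{rj}(0)\,n^{-j}.
\label{exact}
\end{equation}
The $D(C_k)$ commute, so $\partial e^K/\partial\epsilon=L'(\epsilon)e^K$.
Divide by $e^K$, using $D_x(e^Kf)=e^K(D_x+K_x)f$. This gives
\begin{equation}
\frac{\partial K}{\partial\epsilon}
=\sum_{k\geq2}\frac{k-1}{k!}\,\epsilon^{k-2}
\big\{(D_{x_1}+K_{x_1})\cdots(D_{x_k}+K_{x_k})1\big\}\,C^{x_1\ldots x_k}.
\label{ode}
\end{equation}

\medskip\noindent
{\bf Step 3: counting degrees.}
Write $K=\sum_jK^{(j)}\epsilon^j$, so that $K^{(0)}=\lambda t$. The $k$th term of
(\ref{ode}) is a sum of products of $p\leq k$ differentiated factors $K$, carrying $k$
differentiations in all. So the coefficient of $\epsilon^{j-1}$ expresses $jK^{(j)}$
through products of derivatives of $K^{(j_1)},\ldots,K^{(j_p)}$, where
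\[
j_1+\cdots+j_p=j-k+1<j.
\]
By induction $K^{(j)}$ has degree at most $j+1$ in $\lambda$, since
\[
(j_1+1)+\cdots+(j_p+1)=j-k+1+p\leq j+1.
\]
Hence {\it $b_{rj}=0$ for $j<r-1$}.

The same induction shows that, for $j\geq1$, $b_{rj}$ is a universal linear combination
of braces formed from $t$. Each contains at most $2j$ differentiations, since
$2(j-k+1)+k\leq2j$. Define $a_{rj}$ as this combination with $T$ in place of $t$. Then
\begin{equation}
b_{rj}(0)=a_{rj}\quad\mbox{whenever }M\geq2j.
\label{ba}
\end{equation}

\medskip\noindent
{\bf Step 4: the leading coefficients.}
In this step braces are formed from $t$, and so are polynomials in $G$.
Written out, (\ref{ode}) begins
\begin{align*}
\frac{\partial K}{\partial\epsilon}
&=\frac12(K_{xy}+K_xK_y)C^{xy}
+\frac\epsilon3(K_{xyz}+3K_xK_{yz}+K_xK_yK_z)C^{xyz}\\
&\quad+\frac{\epsilon^2}8(K_xK_yK_{x'}K_{y'}+\cdots)C^{xyx'y'}+O(\epsilon^3),
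\end{align*}
where the dots stand for products of at most three factors. Setting $\epsilon=0$ gives
$K^{(1)}=\lambda\beta+\lambda^2v$, where
\[
\beta=b_{11}=\{11\}/2,\qquad v=b_{21}/2=\{1^2\}/2.
\]
By the product rule, $v_x=t_{xz}t_{z'}C^{zz'}$ and
$v_{xy}=(t_{xyz}t_{z'}+t_{xz}t_{yz'})C^{zz'}$.
The coefficients of $\lambda\epsilon$, $\lambda^2\epsilon$ and $\lambda^3\epsilon$ now give
\begin{align*}
2b_{12}&=\tfrac12\beta_{xy}C^{xy}+\tfrac13\{111\}
 =\tfrac14\{1122\}+\tfrac13\{111\},\\
b_{22}&=(\tfrac12v_{xy}+t_x\beta_y)C^{xy}+\{1,11\}
 =\tfrac12\{12^2\}+\{1,122\}+\{1,11\},\\
\tfrac13b_{32}&=t_xv_yC^{xy}+\tfrac13\{1^3\}=\{1,2,12\}+\tfrac13\{1^3\}.
\end{align*}
Put $\gamma=b_{32}/6=\frac16\{1^3\}+\frac12\{1,2,12\}$. The coefficient of
$\lambda^4\epsilon^2$ gives
\[
\tfrac18b_{43}=(t_x\gamma_y+\tfrac12v_xv_y)C^{xy}+v_xt_yt_zC^{xyz}
+\tfrac18(\{1^4\}-3\{1^2,1^2\}).
\]
Here $v_xv_yC^{xy}=\{1,2,13,23\}$ and $v_xt_yt_zC^{xyz}=\{1,2^2,12\}$, while the product
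rule gives
\[
t_x\gamma_yC^{xy}=\tfrac12\{1,2^2,12\}+\{1,2,13,23\}+\tfrac12\{1,2,3,123\}.
\]
So these three braces enter $b_{43}$ with multipliers $12$, $12$ and $4$. This proves (c).

\medskip\noindent
{\bf Step 5: bounds.}
Multiplying out its definition shows that $\kappa_{ik}$ is a fixed linear combination of
laws of $k$-tuples drawn, with repeats allowed, from independent copies of $X_i$.
So each brace is a fixed linear combination of averages
$\langle w_{i_1}^{k_1}\cdots w_{i_p}^{k_p}[\,\cdot\,]\rangle$ of brackets.
As $\langle|w_i|^k\rangle\leq W_{2k}^{1/2}$, (C) implies that $a_{rj}$ and $b_{rj}(0)$ are
bounded in $n$ for $j\geq1$.

If the derivatives are unbounded, replace each by 0 wherever its modulus exceeds $N$.
This preserves symmetry and measurability, the only other properties used above, so
(\ref{exact}) holds for the truncated derivatives. For fixed $n$ each side of
(\ref{exact}) is a polynomial in $T(F)$ and finitely many brackets; on the left, substitute
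$Z=n^{-1}\sum w_i(\delta_{X_i}-F_i)$ in the moments of $t(Z)$ to see this.
By (C) and dominated convergence we may let $N\to\infty$. So (\ref{exact}) holds in
general, and with Step 3 and (\ref{ba}) it proves (a).

Finally, put $U=\widehat\theta_M-T(F)$ and $U'=\widehat\theta-T(F)$.
By (\ref{exact}) every cumulant of $U$ is bounded, and therefore so is every moment.
Under the condition in (b), H\"older's inequality gives, for $1\leq p\leq r$,
\[
|E\,U'^{\,p}-E\,U^p|\leq p\,\|U'-U\|_r\,(\|U\|_r+\|U'\|_r)^{p-1}=O(n^{-J-1}).
\]
Since $\kappa_r$ is a polynomial in the first $r$ moments,
$\kappa_r(\widehat\theta)-\kappa_r(\widehat\theta_M)=O(n^{-J-1})$.
This proves (b).\hfill$\Box$

\end{document}
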